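# An Inertial Viscosity Algorithm of Optimal Order for Multi-Step Proximal and Gradient Schemes without a Common Fixed Point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multi-step schemes of Mann, Ishikawa and SP type combine proximal and gradient steps by composition and averaging. The resulting mapping $T$ is nonexpansive, but in general it has no objective function to which Nesterov's acceleration could be applied. We show that the accelerated rate is attainable all the same, provided that the steps can be evaluated separately and the gradient step sizes are below $2/L$. Let $T$ have $m$ steps, depth $d$, and a fixed point within distance $R$ of the starting point. The steps need not have a common fixed point. With $p$ evaluations per round, our randomized algorithm reaches $\mathbb E\|x-Tx\|\le\varepsilon$ in $O\big((1+\sqrt m/p)\sqrt{dR/\varepsilon}\big)$ rounds whenever $\varepsilon\le R/(m\ln^4(2m))$. It is deterministic when $p\ge m$. For $m\ge2$, small $\varepsilon$ and infinite dimension, we prove a matching lower bound for all randomized methods. A viscosity version keeps the quadratic rate and converges strongly, with probability one, to the fixed point selected by a given contraction. Applications to bilevel optimization and to cycles of projections are included.

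**Keywords:** convex bilevel optimization; viscosity approximation; SP iteration; cyclic projections; oracle complexity

**MSC:** 47H09; 47J25; 90C25; 90C60

## 1. Introduction

Many models in signal recovery and data classification involve several convex losses and constraints, each of which is easy to handle alone. A gradient or proximal step is assigned to each, and the steps are assembled into one nonexpansive mapping $T$ on a real Hilbert space $H$. A strongly convex function $\omega$ then selects one of the fixed points:

$$\min_{x\in Fix(T)}\omega(x). \tag{1}$$

The simplest case is the forward–backward operator $T=prox_{cg}(I-c\nabla f)$, whose fixed points are the minimizers of $f+g$. For this operator, FISTA [1], which builds on Nesterov's method [2], reduces the objective error at the rate $O(1/N^2)$ after $N$ steps. Accelerated methods for the corresponding bilevel problem were developed in [3–5].

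In 2000, Moudafi [6] introduced the viscosity method

$$x_{n+1}=\alpha_nS(x_n)+(1-\alpha_n)Tx_n, \tag{2}$$

where $S$ is a contraction. In 2017, Sabach and Shtern [7] proved that suitable parameters give $\|x_N-Tx_N\|=O(1/N)$. For constant $S$, Lieder [8] found the sharp constant, and Park and Ryu [9] showed that no deterministic method does better on the class of all nonexpansive mappings.

A large literature tries to speed up (2) by adding inertia and by replacing $T$ with a multi-step scheme, such as those of Mann [10] and Ishikawa [11] or the SP scheme of Phuengrattana and Suantai [12]. With forward–backward operators $T_1,\dots,T_s$, one pass of the SP scheme is

$$T=\big((1-\beta_s)I+\beta_sT_s\big)\cdots\big((1-\beta_1)I+\beta_1T_1\big),\qquad 0<\beta_l\le1. \tag{3}$$

In 2023, Janngam et al. [13] combined a two-step SP scheme, a viscosity step and a truncated FISTA parameter. They proved strong convergence and reported good classification results, but gave no rate. Their design raises the following question. *Can the viscosity solution of a multi-step scheme really be computed at the rate of FISTA?*

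The obstacle is that composition destroys the variational structure on which FISTA relies. Baillon, Combettes and Cominetti [14] proved that, already for three projections, there is no universal function whose minimization characterizes the limit cycles. For products of linear projections, the plain iteration has residual $O(1/N)$ [15]. Extrapolation methods such as [16] assume a common fixed point. For general nonlinear schemes, the best published worst-case residual bound that we know is of order $1/N$.

In this paper we answer the question affirmatively, by a new algorithm, for every fixed scheme built by composition and averaging from steps $I-\nabla e_i$. Here each $e_i$ is convex with a $\gamma$-Lipschitz gradient, and $\gamma<2$. This covers proximity operators and gradient steps of size below $2/L$. Suppose that the scheme has $m$ steps and depth $d$, and that $p$ individual steps can be evaluated in each round. Put

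$$\Gamma=\sqrt d\,\Big(1+\frac{\sqrt m}{p}\Big). \tag{4}$$

Our results are as follows.

* If a fixed point lies within distance $R$, then $O\big(\Gamma(\sqrt{R/\varepsilon}+\sqrt m\ln^2(2m))\big)$ rounds suffice for an expected residual $\varepsilon$. The constant depends only on $\gamma$ (Theorem 1).
* A viscosity version has the same quadratic rate, measured in expected rounds, and converges strongly with probability one (Theorem 2).
* For $m\ge2$, $\varepsilon\le2^{-14}R/m$ and $H=\ell^2$, every randomized method needs $\Omega(\Gamma\sqrt{R/\varepsilon})$ rounds. At $\gamma=2$, no rate better than $1/N$ is possible (Theorem 3).

For small $\varepsilon$, the complexity is therefore determined in $\varepsilon$, $m$, $d$ and $p$ simultaneously. The hard instances have a common fixed point, so the absence of one costs only a constant factor.

The main observation is that the non-variational part of a scheme lies entirely in its coefficient matrix. This matrix is known, so it can be treated implicitly, in the metric given by its own symmetric part. What remains is the gradient of a convex function.

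Several ingredients come from earlier work. The product-space description of cycles is classical [17]. Our inner iteration adapts Allen-Zhu's Katyusha method [18] for finite sums, which correspond to $d=1$. Acceleration of the gradient part of a variational inequality appears in [19]. Giselsson's estimate for Douglas–Rachford splitting [20] can be applied to the regularized cycle equation. It yields the exponent $2$ up to a logarithm if resolvents with arbitrary parameters are available, as they are for projections. We need only the given steps. Our removal of the logarithm is related to accumulative regularization [21], our acceptance test is in the spirit of [22], and the lower bound uses the random-subspace technique of Woodworth and Srebro [23].

Section 2 contains definitions and known facts. The algorithms are analyzed in Section 3, and their optimality is proved in Section 4. Section 5 gives applications, and Section 6 concludes.

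## 2. Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C\subset H$. Unless stated otherwise, $\gamma\in[1,2)$ is fixed, and $C_\gamma$ denotes a constant that depends only on $\gamma$ and may change from line to line.

**Definition 1.** A *step* is a mapping $U=I-\nabla e$, where $e:H\to\mathbb R$ is convex and $\nabla e$ is $\gamma$-Lipschitz.

If $f$ is convex with an $L$-Lipschitz gradient, $c>0$ and $cL\le\gamma$, then $I-c\nabla f$ is a step. The proximity operator of a proper, lower-semicontinuous, convex function is a step, with $e$ its Moreau envelope. In particular, $P_C$ is a step. Evaluating $U$ is equivalent to evaluating $\nabla e$.

**Definition 2.** A *scheme* with steps $U_i=I-\nabla e_i$, $1\le i\le m$, is a mapping $T$ defined by

$$X_0=x,\qquad V_i=\sum_{j<i}q_{ij}X_j,\quad X_i=U_iV_i\quad(1\le i\le m),\qquad Tx=\sum_{j=0}^mq_{0j}X_j. \tag{5}$$

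Here $(q_{ij})_{0\le i,j\le m}$ has nonnegative entries and row sums $1$, and $q_{ij}=0$ for $1\le i\le j$. The scheme has *depth at most $d$* if every chain $i_1>\dots>i_s\ge1$ with all $q_{i_li_{l+1}}>0$ has $s\le d$. We always take $1\le d\le m$.

The mapping (3) is a scheme with $m=d=2s$. A product of $m$ projections has $d=m$. An average of $w$ products of $d$ steps each has $m=wd$.

**Definition 3.** A *$p$-parallel method* knows $\gamma$ and the coefficients $q_{ij}$. In each *round* it chooses at most $p$ pairs $(i,v)$ and receives the vectors $U_iv$. Its queries and its output are measurable functions of the earlier answers and a random seed.

Grouping the steps by depth shows that (5) can be evaluated in at most $d+m/p$ rounds.

**Lemma 1** ([24], Theorem 18.15). *If $e$ is convex and $\nabla e$ is $\gamma$-Lipschitz, then*

$$\frac1{2\gamma}\|\nabla e(y)-\nabla e(x)\|^2\le e(y)-e(x)-\langle\nabla e(x),y-x\rangle\le\frac\gamma2\|y-x\|^2,$$

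*and $\|\nabla e(y)-\nabla e(x)\|^2\le\gamma\langle\nabla e(y)-\nabla e(x),y-x\rangle$.*

It follows that all steps and all schemes are nonexpansive. For $\lambda>0$ and $u\in H$, define

$$r_{\lambda,u}(x)=x+\lambda(x-Tx)-u.$$

This mapping is $1$-strongly monotone and $(1+2\lambda)$-Lipschitz. Its unique zero is $J_\lambda u$, where $J_\lambda=(I+\lambda(I-T))^{-1}$. Hence

$$\|x-J_\lambda u\|\le\|r_{\lambda,u}(x)\|\le(1+2\lambda)\|x-J_\lambda u\|. \tag{6}$$

**Lemma 2** ([24,25]). *Let $T:H\to H$ be nonexpansive with $Fix(T)\ne\emptyset$. Then $J_\lambda$ is nonexpansive, fixes every point of $Fix(T)$, and satisfies $\|u-J_\lambda u\|\le dist(u,Fix(T))$. Moreover, $J_\lambda u\to P_{Fix(T)}u$ strongly as $\lambda\to\infty$.*

Since $\lambda(x-Tx)=r_{\lambda,u}(x)+u-x$, Lemma 2 and (6) give

$$\lambda\|x-Tx\|\le2\|r_{\lambda,u}(x)\|+dist(u,Fix(T)). \tag{7}$$

## 3. Proposed Method

Throughout this section, $T$ is a scheme with at most $m$ steps and depth at most $d$. We first approximate $J_\lambda u$ in $O(\Gamma\sqrt\lambda)$ rounds. We then convert this approximation into a small residual, and finally add the viscosity step.

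### 3.1. The lifted equation

Consider a random path that starts at $0$, moves from $i$ to $j$ with probability $q_{ij}$, and stops on its first return to $0$. After the first move, its indices strictly decrease. Let $b_i$ be the probability that it visits $i$. Then

$$b_0=1,\qquad\sum_{i=0}^mb_iq_{ij}=b_j\quad(0\le j\le m),\qquad\sum_{i=1}^mb_i\le d. \tag{8}$$

Steps with $b_i=0$ do not affect $T$, and we discard them. The estimates below use $m$ only as an upper bound on the number of steps.

Equip $\mathbf H=H^{m+1}$ with the inner product $\langle\mathbf z,\mathbf w\rangle=\sum_{i=0}^mb_i\langle z_i,w_i\rangle$. The convex function $E(\mathbf v)=\sum_{i=1}^mb_ie_i(v_i)$ has the $\gamma$-Lipschitz gradient

$$\nabla E(\mathbf v)=(0,\nabla e_1(v_1),\dots,\nabla e_m(v_m)).$$

Fix $\lambda\ge m$ and $u\in H$, and put $\alpha=1/(1+\lambda)$. Let $Q$ be the matrix $(q_{ij})$ with row $0$ multiplied by $1-\alpha$, acting on $\mathbf H$. Let $\mathbf c=(\alpha u,0,\dots,0)$. With the notation of (5), write

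$$\mathbf X(x)=(x,X_1,\dots,X_m),\qquad\mathbf V(x)=(x,V_1,\dots,V_m).$$

Since $x-(1-\alpha)Tx-\alpha u=\alpha r_{\lambda,u}(x)$, we have

$$\mathbf X(x)=\mathbf V(x)-\nabla E(\mathbf V(x)),\qquad Q\mathbf X(x)+\mathbf c=\mathbf V(x)-(\alpha r_{\lambda,u}(x),0,\dots,0). \tag{9}$$

In particular, $\mathbf x^*=\mathbf X(J_\lambda u)$ and $\mathbf v^*=\mathbf V(J_\lambda u)$ satisfy

$$\mathbf v^*=Q\mathbf x^*+\mathbf c,\qquad(I-Q)\mathbf x^*=\mathbf c-\nabla E(\mathbf v^*). \tag{10}$$

Let $Q^*$ be the adjoint of $Q$ in $\mathbf H$, and define

$$M=I-\tfrac12(Q+Q^*),\qquad|\mathbf z|^2=\langle M\mathbf z,\mathbf z\rangle=\langle(I-Q)\mathbf z,\mathbf z\rangle,$$

$$\kappa_i=2\big(b_i(1+\lambda)+d\big),\qquad\kappa=\sum_{i=0}^m\kappa_i.$$

By (8) and $\lambda\ge m$, we have $\kappa\le2(1+d)(1+\lambda)+2d(m+1)\le12d\lambda$.

**Lemma 3.** *For every $\mathbf z\in\mathbf H$:*

1. *$\|Q\mathbf z\|\le\|\mathbf z\|$ and $\|(I-Q)\mathbf z\|^2\le2|\mathbf z|^2$;*
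2. *$\alpha\|z_0\|^2\le2|\mathbf z|^2$;*
3. *$b_i\|z_i\|^2\le\kappa_i|\mathbf z|^2$ for every $i$, and hence $\|\mathbf z\|^2\le\kappa|\mathbf z|^2$.*

**Proof.** The row sums of $Q$ are at most $1$. Thus convexity and (8) give

$$\|Q\mathbf z\|^2\le\sum_{i,j}b_iQ_{ij}\|z_j\|^2\le\|\mathbf z\|^2.$$

Part 1 now follows from $2|\mathbf z|^2=\|(I-Q)\mathbf z\|^2+\|\mathbf z\|^2-\|Q\mathbf z\|^2$.

Expanding the squares and using (8), we obtain

$$2|\mathbf z|^2=\sum_{i,j}b_iQ_{ij}\|z_i-z_j\|^2+\alpha\|z_0\|^2+\alpha\sum_jq_{0j}\|z_j\|^2\ge\mathcal E+\alpha\|z_0\|^2,$$

where $\mathcal E=\sum_{i\ge1}\sum_jb_iq_{ij}\|z_i-z_j\|^2$. This proves part 2.

The number $\mathcal E$ is the expectation of the sum of $\|z_l-z_j\|^2$ over the moves $l\to j$, $l\ge1$, of the random path. There are at most $d$ such moves. If the path visits $i$, then $\|z_i-z_0\|^2$ is at most $d$ times this sum. Taking expectations gives $b_i\|z_i-z_0\|^2\le d\mathcal E$. By the Cauchy–Schwarz inequality,

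$$b_i\|z_i\|^2\le\big(\sqrt{b_i}\|z_0\|+\sqrt{d\mathcal E}\big)^2\le(b_i/\alpha+d)(\alpha\|z_0\|^2+\mathcal E)\le\kappa_i|\mathbf z|^2.\qquad\square$$

Thus $|\cdot|$ is an equivalent Hilbert norm. So is its dual norm $|\mathbf g|_*=\sup_{|\mathbf z|\le1}\langle\mathbf g,\mathbf z\rangle$. Let $[\mathbf g]_i$ be the vector obtained from $\mathbf g$ by setting all components except the $i$-th to zero. Part 3 gives

$$|[\mathbf g]_i|_*^2\le\kappa_ib_i\|g_i\|^2. \tag{11}$$

Next, put

$$\sigma=1-\sqrt{\gamma/2}>0,\qquad D(\mathbf v)=E(\mathbf v)-E(\mathbf v^*)-\langle\nabla E(\mathbf v^*),\mathbf v-\mathbf v^*\rangle\ge0.$$

The next inequality replaces the missing objective function. It is where $\gamma<2$ is needed.

**Lemma 4.** *For all $\mathbf v,\mathbf w\in\mathbf H$,*

$$|\mathbf w|^2+\langle\nabla D(\mathbf v),\mathbf v-\mathbf v^*+(I-Q)\mathbf w\rangle\ge\sigma\big(|\mathbf w|^2+D(\mathbf v)\big).$$

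**Proof.** Let $\mathbf a=\nabla D(\mathbf v)$ and $\Pi=\langle\mathbf a,\mathbf v-\mathbf v^*\rangle$. Convexity gives $\Pi\ge D(\mathbf v)$, and Lemma 1 gives $\|\mathbf a\|^2\le\gamma\Pi=2(1-\sigma)^2\Pi$. By Lemma 3,

$$|\langle\mathbf a,(I-Q)\mathbf w\rangle|\le\frac{\|\mathbf a\|^2}{2(1-\sigma)}+\frac{1-\sigma}2\|(I-Q)\mathbf w\|^2\le(1-\sigma)(\Pi+|\mathbf w|^2).$$

The claim follows. $\square$

### 3.2. An inertial algorithm for the resolvent

We use the parameters

$$\ell=\lceil m/p\rceil,\quad t=\sqrt{8\kappa(1+\ell/p)},\quad\tau=\frac{4\kappa}t,\quad\theta=\frac\tau p,\quad\beta=\sigma+\tau+\theta,\quad n=\lceil2t/\sigma\rceil.$$

They satisfy $\tau+\ell\theta=t/2$.

---

**Algorithm 1** $\;\mathrm{Inner}(\lambda,u,x,\delta)$, for $\lambda\ge m$ and $0<\delta\le1$

**Initialization:** Set $\mathbf z^0=\mathbf X(x)$ and $\mathbf y^0=\mathbf V(x)$.

**Iterative steps:** Perform the following pass $\lceil\log_4(2/(\sigma\delta^2))\rceil$ times.

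**Step 1.** Set $\tilde{\mathbf y}=\mathbf y^0$. For $\nu=0,\dots,n-1$, do the following. If $\nu$ is a positive multiple of $\ell$, reset $\tilde{\mathbf y}$ to the mean of $\mathbf y^{\nu-\ell+1},\dots,\mathbf y^\nu$. Draw independent indices $i_1,\dots,i_p$, each equal to $i$ with probability $\kappa_i/\kappa$. Compute

$$\begin{aligned}
\mathbf v&=\frac{Q\mathbf z^\nu+\mathbf c+\tau\mathbf y^\nu+\theta\tilde{\mathbf y}}{1+\tau+\theta},\\
\mathbf g&=\nabla E(\tilde{\mathbf y})+\frac1p\sum_{s=1}^p\frac\kappa{\kappa_{i_s}}\big[\nabla E(\mathbf v)-\nabla E(\tilde{\mathbf y})\big]_{i_s},\\
\mathbf z^{\nu+1}&=(tM+I-Q)^{-1}(tM\mathbf z^\nu+\mathbf c-\mathbf g),\\
\mathbf y^{\nu+1}&=\mathbf v+\beta^{-1}Q(\mathbf z^{\nu+1}-\mathbf z^\nu).
\end{aligned}$$

If $p\ge m$, use $\mathbf g=\nabla E(\mathbf v)$ instead of sampling.

**Step 2.** Replace $(\mathbf z^0,\mathbf y^0)$ by the mean of $(\mathbf z^\nu,\mathbf y^\nu)$ over $1\le\nu\le n$.

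**Output:** Component $0$ of $\mathbf z^0$.

---

The formula for $\mathbf y^{\nu+1}$ is the inertial step. The scalar matrix $tM+I-Q$ has order $m+1$ and does not depend on the $U_i$. It is invertible because its symmetric part in $\mathbf H$ is $(t+1)M$.

**Proposition 1.** *Algorithm 1 uses at most $C_\gamma\Gamma\sqrt\lambda\ln(2/\delta)$ rounds, and its output $x^+$ satisfies*

$$\mathbb E\|x^+-J_\lambda u\|^2\le\delta^2\|r_{\lambda,u}(x)\|^2.$$

**Proof.** Define the convex function $\Psi(\mathbf z,\mathbf y)=|\mathbf z-\mathbf x^*|^2+D(\mathbf y)$.

*One iteration.* Condition on everything that precedes the sampling at iteration $\nu$. Write

$$\mathbf w=\mathbf z^\nu-\mathbf x^*,\qquad\mathbf w^+=\mathbf z^{\nu+1}-\mathbf x^*,\qquad\mathbf h=\mathbf w^+-\mathbf w,$$

$$\mathbf a=\nabla D(\mathbf v),\qquad\Delta=\nabla E(\mathbf v)-\nabla E(\tilde{\mathbf y}),\qquad\xi=\mathbf g-\nabla E(\mathbf v).$$

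Then $\mathbb E\xi=0$. Independence and (11) give

$$\mathbb E|\xi|_*^2\le\frac1p\sum_i\frac\kappa{\kappa_i}|[\Delta]_i|_*^2\le\frac\kappa p\|\Delta\|^2=\frac{t\theta}4\|\Delta\|^2. \tag{12}$$

This also holds in the deterministic case, where $\xi=0$.

By (10), $tM\mathbf h+(I-Q)\mathbf w^++\mathbf a+\xi=0$. Taking the inner product with $\mathbf w^+$ yields

$$\frac t2\big(|\mathbf w^+|^2-|\mathbf w|^2+|\mathbf h|^2\big)+|\mathbf w^+|^2+\langle\mathbf a,\mathbf w^+\rangle\le-\langle\xi,\mathbf w\rangle+\frac1t|\xi|_*^2+\frac t4|\mathbf h|^2. \tag{13}$$

The definition of $\mathbf v$ and (10) give $Q\mathbf w=\mathbf v-\mathbf v^*+\tau(\mathbf v-\mathbf y^\nu)+\theta(\mathbf v-\tilde{\mathbf y})$. Therefore

$$\mathbf w^+=\big(\mathbf v-\mathbf v^*+(I-Q)\mathbf w^+\big)+\tau(\mathbf v-\mathbf y^\nu)+\theta(\mathbf v-\tilde{\mathbf y})+Q\mathbf h.$$

Take the inner product with $\mathbf a$. Apply Lemma 4 to the first term, convexity to the second, and Lemma 1 to the third. Since $1/(2\gamma)\ge1/4$, we obtain

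$$|\mathbf w^+|^2+\langle\mathbf a,\mathbf w^+\rangle\ge\sigma|\mathbf w^+|^2+\beta D(\mathbf v)+\langle\mathbf a,Q\mathbf h\rangle-\tau D(\mathbf y^\nu)-\theta D(\tilde{\mathbf y})+\frac\theta4\|\Delta\|^2. \tag{14}$$

By Lemmas 1 and 3, together with $\beta\ge\tau=4\kappa/t$,

$$\beta D(\mathbf y^{\nu+1})-\beta D(\mathbf v)-\langle\mathbf a,Q\mathbf h\rangle\le\frac\gamma{2\beta}\|Q\mathbf h\|^2\le\frac t4|\mathbf h|^2. \tag{15}$$

Insert (14) and (15) into (13). The terms in $|\mathbf h|^2$ cancel. Taking expectations and using (12), we get

$$\mathbb E\Big[\Big(\frac t2+\sigma\Big)|\mathbf w^+|^2+(\sigma+\tau+\theta)D(\mathbf y^{\nu+1})\Big]\le\frac t2|\mathbf w|^2+\tau D(\mathbf y^\nu)+\theta D(\tilde{\mathbf y}). \tag{16}$$

*One pass.* By convexity, the sum of $D(\tilde{\mathbf y})$ over the $n$ iterations is at most $\ell D(\mathbf y^0)+\sum_{\nu=1}^nD(\mathbf y^\nu)$. Summing (16), conditionally on the start of the pass, gives

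$$\sigma\sum_{\nu=1}^n\mathbb E\Psi(\mathbf z^\nu,\mathbf y^\nu)\le\frac t2|\mathbf z^0-\mathbf x^*|^2+(\tau+\ell\theta)D(\mathbf y^0)=\frac t2\Psi(\mathbf z^0,\mathbf y^0).$$

Since $\Psi$ is convex and $n\ge2t/\sigma$, each pass divides $\mathbb E\Psi$ by at least $4$.

*The initial value.* Now let $r=r_{\lambda,u}(x)$, $\mathbf r=(\alpha r,0,\dots,0)$, $\mathbf w=\mathbf X(x)-\mathbf x^*$ and $\mathbf a=\nabla D(\mathbf V(x))$. By (9) and (10),

$$Q\mathbf w=\mathbf V(x)-\mathbf v^*-\mathbf r,\qquad(I-Q)\mathbf w+\mathbf a=\mathbf r.$$

Also $\langle\mathbf a,\mathbf r\rangle=0$, because $a_0=0$. Hence Lemma 4 and (6) give

$$\sigma\Psi(\mathbf X(x),\mathbf V(x))\le|\mathbf w|^2+\langle\mathbf a,\mathbf w\rangle=\langle\mathbf r,\mathbf w\rangle=\alpha\langle r,x-J_\lambda u\rangle\le\alpha\|r\|^2.$$

After $s$ passes, part 2 of Lemma 3 yields $\mathbb E\|x^+-J_\lambda u\|^2\le(2/\sigma)4^{-s}\|r\|^2$. This is the stated error bound.

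*The cost.* The initialization takes at most $d+m/p$ rounds. Each iteration takes one round, and each new $\nabla E(\tilde{\mathbf y})$ takes $\ell$ rounds. Thus a pass takes at most $2n+\ell$ rounds. Since $d\le m\le\lambda$, both $d+m/p$ and $\ell$ are at most $\Gamma\sqrt\lambda$. Finally,

$$t^2\le96d\lambda(2+m/p^2)\le192\,\Gamma^2\lambda.\qquad\square$$

### 3.3. From distances to residuals

Proposition 1 bounds a distance by a residual, whereas (7) requires the reverse. Converting with (6) would cost a factor $\ln\lambda$. The following recursion incurs this loss only at its lowest level. Put $\lambda_j=16^jm$, and let $j_0$ be the least integer $j\ge0$ with $2^j\ge\ln(2m)$.

---

**Algorithm 2** $\;\mathrm{Solve}_j(u,x)$, with accuracy $\eta\in(0,1]$

If $j=0$, return $\mathrm{Inner}\big(m,u,x,\eta/(1+2m)^2\big)$. Otherwise compute

$$\begin{aligned}
x'&=\mathrm{Solve}_{j-1}\big((u+15x)/16,\ x\big),\\
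x''&=\mathrm{Inner}\big(\lambda_j,u,x',\eta/46^2\big),\\
x^+&=\mathrm{Solve}_{j-1}\big((u+15x'')/16,\ x''\big),
\end{aligned}$$

and return $x^+$. Every call uses fresh randomness.

---

**Proposition 2.** *The output of $\mathrm{Solve}_j(u,x)$ satisfies*

$$\mathbb E\|r_{\lambda_j,u}(x^+)\|^2\le\eta^2\|x-J_{\lambda_j}u\|^2.$$

*For $j\ge j_0$, it is computed in at most $C_\gamma\Gamma\sqrt{\lambda_j}\ln(2/\eta)$ rounds.*

**Proof.** For $j=0$, apply Proposition 1 and use (6) twice.

Let $j\ge1$, and assume the error bound at level $j-1$. Put $u'=(u+15x)/16$, $r=r_{\lambda_j,u}$ and $r'=r_{\lambda_{j-1},u'}$. Let $w$ and $w'$ be the zeros of $r$ and $r'$. Direct substitution gives

$$r(z)=16r'(z)+15(x-z)\qquad(z\in H). \tag{17}$$

Thus $r(w')=15(x-w')$. Monotonicity of $r$ gives $\langle x-w',w'-w\rangle\ge0$, so $\|x-w'\|\le\|x-w\|$. By (17) and (6),

$$\|r(x')\|\le31\|r'(x')\|+15\|x-w'\|.$$

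The induction hypothesis and Minkowski's inequality now give $\mathbb E\|r(x')\|^2\le46^2\|x-w\|^2$.

Proposition 1 then yields $\mathbb E\|x''-w\|^2\le(\eta/46)^2\|x-w\|^2$. Repeating the first argument with $x''$ in place of $x$, conditionally on $x''$, gives

$$\mathbb E\|r(x^+)\|^2\le46^2\,\mathbb E\|x''-w\|^2\le\eta^2\|x-w\|^2.$$

Let $N_j$ be the number of rounds, and put $A=C_\gamma\Gamma\sqrt m\ln(2/\eta)$. By Proposition 1, $N_0\le A\ln(2m)$ and $N_j\le2N_{j-1}+4^jA$. Hence $N_j\le A(2^j\ln(2m)+2\cdot4^j)$, which is at most $3A\cdot4^j$ for $j\ge j_0$. $\square$

We can now state the first main result.

**Theorem 1.** *Let $T$ be a scheme with at most $m$ steps, depth at most $d$ and $\gamma<2$. Given $x_0$, $R$ and $\varepsilon>0$ with $dist(x_0,Fix(T))\le R<\infty$, a $p$-parallel method computes $\hat x$ with $\mathbb E\|\hat x-T\hat x\|\le\varepsilon$ in at most*

$$C_\gamma\sqrt d\,\Big(1+\frac{\sqrt m}p\Big)\Big(\sqrt{R/\varepsilon}+\sqrt m\ln^2(2m)\Big)$$

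*rounds. The method is deterministic if $p\ge m$.*

**Proof.** Take the least $j\ge j_0$ with $\lambda_j\ge3R/\varepsilon$, and let $\hat x=\mathrm{Solve}_j(x_0,x_0)$ with $\eta=1$. Lemma 2 gives $\|x_0-J_{\lambda_j}x_0\|\le R$. By Proposition 2 and (7), $\lambda_j\mathbb E\|\hat x-T\hat x\|\le3R$. The cost bound follows from $\lambda_j\le\max\{48R/\varepsilon,\,16m\ln^4(2m)\}$. $\square$

### 3.4. The viscosity algorithm

Let $S:H\to H$ be a $k$-contraction, $0\le k<1$. If $Fix(T)\neq\emptyset$, there is a unique $\bar x$ with $\bar x=P_{Fix(T)}S(\bar x)$. The following algorithm needs neither $R$ nor $\varepsilon$.

---

**Algorithm 3** Accelerated viscosity algorithm for a multi-step scheme

**Initialization:** Take $x_0\in H$. Set $\eta=(1-k)/20$ and $\mu_n=\lambda_{j_0+n}$.

**Iterative steps:** For $n\ge0$:

**Step 1.** Compute $u_n=S(x_n)$.

**Step 2.** Compute $z=\mathrm{Solve}_{j_0+n}(u_n,x_n)$ with accuracy $\eta$.

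**Step 3.** If $\|r_{\mu_n,u_n}(z)\|\le4\eta\|z-x_n\|$, set $x_{n+1}=z$. Otherwise return to Step 2.

---

**Theorem 2.** *Let $T$ be a scheme with at most $m$ steps, depth at most $d$, $\gamma<2$ and $Fix(T)\ne\emptyset$. Put*

$$R_0=\max\Big\{\|x_0-\bar x\|,\ \frac{4\|S(\bar x)-\bar x\|}{1-k}\Big\}.$$

*With probability one, all iterates of Algorithm 3 are defined, $x_n\to\bar x$ strongly, and*

$$\|x_{n+1}-Tx_{n+1}\|\le\frac{2R_0}{\mu_n}\qquad(n\ge0).$$

*The expected total number $K_n$ of rounds used to compute $x_{n+1}$ is at most $C_\gamma\Gamma\sqrt{\mu_n}\ln\frac2{1-k}$. In particular,*

$$\|x_{n+1}-Tx_{n+1}\|\le C_\gamma\ln^2\Big(\frac2{1-k}\Big)\frac{\Gamma^2R_0}{K_n^2}.$$

*If $p\ge m$, the algorithm is deterministic and never repeats Step 2.*

**Proof.** Write $w_n=J_{\mu_n}u_n$ and $r=r_{\mu_n,u_n}$. By Proposition 2 and Markov's inequality, each trial satisfies $\|r(z)\|\le2\eta\|x_n-w_n\|$ with conditional probability at least $3/4$. In the deterministic case it always does. When it does, (6) gives $\|z-x_n\|\ge\frac12\|x_n-w_n\|$, so the trial is accepted.

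The expected number of trials is therefore at most $4/3$. Each test needs one evaluation of $T$. Summing the geometrically increasing costs in Proposition 2 proves the bound on $K_n$.

By (6), an accepted point satisfies $\|r(x_{n+1})\|\le4\eta(\|r(x_{n+1})\|+\|x_n-w_n\|)$. Since $4\eta\le1/5$, we obtain

$$\|x_{n+1}-w_n\|\le\|r(x_{n+1})\|\le\frac{1-k}4\|x_n-w_n\|. \tag{18}$$

Let $\epsilon_n=\|J_{\mu_n}S(\bar x)-\bar x\|$. By Lemma 2, $\epsilon_n\to0$, $\epsilon_n\le\|S(\bar x)-\bar x\|$, and $\|w_n-\bar x\|\le k\|x_n-\bar x\|+\epsilon_n$. Together with (18), this gives

$$\|x_{n+1}-\bar x\|\le\|w_n-\bar x\|+\frac{1-k}4\big(\|x_n-\bar x\|+\|w_n-\bar x\|\big)\le\frac{1+k}2\|x_n-\bar x\|+2\epsilon_n.$$

Hence $x_n\to\bar x$, and $\|x_n-\bar x\|\le R_0$ for all $n$ by induction.

It follows that $\|w_n-\bar x\|\le\|u_n-\bar x\|\le R_0$. So (18) gives $\|r(x_{n+1})\|\le R_0/2$, and (7) gives $\mu_n\|x_{n+1}-Tx_{n+1}\|\le2R_0$. $\square$

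**Remark 1.** These bounds count evaluations of the steps. Each inner iteration also solves one linear system with a fixed scalar matrix. After a factorization, this takes $O(m^2)$ vector operations in general. It takes $O(m)$ for a pure composition, whose matrix is cyclic tridiagonal.

## 4. Optimality of the Method

We now show that the leading term in Theorem 1 cannot be improved, and that the condition $\gamma<2$ cannot be dropped.

**Theorem 3.** *Let $H=\ell^2$, $x_0\in H$, $R>0$ and $p\ge1$.*

1. *Let $m\ge2$, $1\le d\le m$ and $0<\varepsilon\le2^{-14}R/m$. Suppose that a $p$-parallel method with $K$ rounds guarantees $\mathbb E\|\hat x-T\hat x\|\le\varepsilon$ for every scheme with at most $m$ steps and depth at most $d$ whose steps are projections with a common fixed point within distance $R$ of $x_0$. Then*
$$K\ge10^{-4}\sqrt d\,\Big(1+\frac{\sqrt m}p\Big)\sqrt{R/\varepsilon}.$$
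2. *Allow $\gamma=2$. For every $p$-parallel method with $K$ rounds, there is a composition $T$ of two steps with $dist(x_0,Fix(T))\le R$ and $\mathbb E\|\hat x-T\hat x\|\ge R/(8(K+1))$.*

By translation and scaling, assume $x_0=0$ and $R=1$. Fix integers $s\ge1$ and $n>2s$. Let $o_1,\dots,o_{2s}$ be a uniformly random orthonormal system in $\mathbb R^n\subset\ell^2$. Put

$$h=(2s)^{-1/2},\qquad\delta=\frac h{8s},\qquad\xi_0(x)=h,\qquad\xi_j(x)=\langle o_j,x\rangle\quad(1\le j\le2s).$$

*Constraint $j$* is the inequality $\xi_{j-1}(x)-\xi_j(x)\le\delta$. Its normal vector is $a_j=o_{j-1}-o_j$, where $o_0=0$.

A *labelling* gives each $j\in\{1,\dots,2s\}$ a label $\iota(j)$ from a finite set, with $\iota(j)\ne\iota(j+1)$. Let $B$ be the closed ball of radius $2$ about $0$. Let $C_i$ consist of the points of $B$ that satisfy all constraints with label $i$. The unit vector $x^\circ=h\sum_jo_j$ belongs to every $C_i$ and satisfies every constraint with slack $\delta$. The *parity labelling* uses label $1$ for odd $j$ and label $2$ for even $j$.

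Call $x$ *uninformed* if $|\xi_j(P_Bx)|\le\delta/2$ for all $j>s$.

**Lemma 5.** *Consider a method that makes $K$ rounds of at most $p$ queries of the form $P_{C_i}v$. Assume one of the following:*

*(a) The labelling is fixed and $K\le s$.*

*(b) The labels are independent of each other and of the $o_j$. For odd and for even $j$, they are uniform on two disjoint sets, each of size $q$. Moreover, $16pK\le sq$.*

*If $n$ is large enough, the output is uninformed with probability at least $1/2$.*

**Proof.** We define a simulated run with a *level* $l$, initially $0$. In a round that starts at level $l$, a query $(i,v)$ is answered by projecting $v$ onto the set obtained from $C_i$ by dropping all constraints $j>l+1$. After the round, the level rises by one if $l<2s$ and some query had label $\iota(l+1)$.

For each $j$, let $Z_j\subset B$ consist of:

* the answers in rounds starting at a level at most $j-2$;
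* the answers with label different from $\iota(j)$ in rounds starting at level $j-1$;
* the point $P_B\hat x$, if the final level is less than $j$.

The set $Z_j$ has at most $pK+1$ elements. It is determined by the seed, the labelling and $o_1,\dots,o_{j-1}$. Given these data, $o_j$ is uniform on the unit sphere of a space of dimension at least $n-2s$. So each $z\in Z_j$ has $\mathbb E\,\xi_j(z)^2\le4/(n-2s)$. By Chebyshev's inequality, the event

$$\mathcal G=\{|\xi_j(z)|\le\delta/2\text{ for all }j\text{ and all }z\in Z_j\}$$

fails with probability at most $32s(pK+1)/(\delta^2(n-2s))$. This is at most $1/4$ for large $n$.

Let $z$ answer a query $(i,v)$ at level $l$, and let $j\ge l+2$ be a dropped constraint with $\iota(j)=i$. Then $z\in Z_j$. Also $z\in Z_{j-1}$, because $\iota(j-1)\ne i$. On $\mathcal G$, the point $z$ therefore satisfies constraint $j$. Hence $z=P_{C_i}v$, and the simulated run coincides with the real one.

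It remains to show that the final simulated level is at most $s$ with probability at least $3/4$. In case (a) this is immediate.

In case (b), fix $j\le s$. Condition on the seed, the orthonormal system and $\iota(1),\dots,\iota(j-1)$. These data determine the run until it reaches level $j-1$. They also determine the list of labels that would be queried afterwards if all constraints from $j$ onwards were dropped. The list is empty if level $j-1$ is never reached. Let $N_j\in\mathbb N\cup\{\infty\}$ be the first position of $\iota(j)$ in this list. Then $\mathbb P(N_j\le q/8)\le1/8$.

The simulated queries follow this list up to and including the round in which the level rises to $j$. So reaching level $s$ implies $\sum_{j\le s}N_j\le pK\le sq/16$. In that case at least $s/2$ of the $N_j$ are at most $q/8$. By Markov's inequality, this has probability at most $1/4$. $\square$

**Lemma 6.** *For the parity labelling, suppose that $z$ lies in one of $C_1,C_2$ and that $\xi_j(z)\le h/2$ for some $j$. Then the distance from $z$ to the other set is at least $1/(8s)$.*

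**Proof.** Let $\epsilon_l=\max\{0,\xi_{l-1}(z)-\xi_l(z)-\delta\}$. Telescoping up to $j$ gives $\sum_l\epsilon_l\ge h/2-2s\delta=h/4$. Only the $s$ constraints of the other set can be violated. Their normals are orthogonal and have squared norm at most $2$. The squared distance is therefore at least

$$\frac12\sum_l\epsilon_l^2\ge\frac{(h/4)^2}{2s}=\frac1{64s^2}.\qquad\square$$

**Lemma 7.** *Let $x$ be uninformed.*

1. *If $T$ is the mean of $w$ nonempty products of the $P_{C_i}$, and each label occurs exactly once overall, then $\|x-Tx\|\ge1/(256ws^2)$.*
2. *If $T=(P_{C_2}P_{C_1})^b$ for the parity labelling and some $b\ge1$, then $\|x-Tx\|\ge\min\{1/8,\ b/(512s^2)\}$.*

**Proof.** In both cases $Tx\in B$, so we may assume $\|x\|\le3$. Then $|\xi_j(x)|\le\delta$ for $j>s$, and

$$\|x-x^\circ\|^2-\|Tx-x^\circ\|^2\le8\|x-Tx\|. \tag{19}$$

For part 1, let $v_i$ and $z_i$ be the input and output of $P_{C_i}$ in the evaluation of $Tx$. Since $x^\circ$ is a Slater point, there are multipliers $\nu_i,\mu_j\ge0$, vanishing for inactive constraints, such that

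$$v_i-z_i=\nu_iz_i+\sum_{\iota(j)=i}\mu_ja_j.$$

If $\nu_i>0$, then $\|z_i\|=2$, so $\langle z_i,z_i-x^\circ\rangle\ge2$. If $\iota(j)=i$ and $\mu_j>0$, then $\langle a_j,z_i-x^\circ\rangle=\delta$. Hence

$$\|z_i-x^\circ\|^2\le\|v_i-x^\circ\|^2-4\nu_i-2\delta\sum_{\iota(j)=i}\mu_j.$$

Sum along each product, average, and use convexity and (19). This gives

$$4\sum_i\nu_i+2\delta\sum_j\mu_j\le8w\|x-Tx\|. \tag{20}$$

The point $z_{\iota(j)}$ satisfies constraint $j$, and $x-z_{\iota(j)}$ is a sum of some of the vectors $v_i-z_i$. We have $|\langle a_j,z_i\rangle|\le3$, $\|a_j\|^2\le2$, and $\langle a_j,a_l\rangle\le0$ for $l\ne j$. Thus

$$\xi_{j-1}(x)-\xi_j(x)\le\delta+3\sum_i\nu_i+2\mu_j.$$

Summing over $j$ gives

$$\frac h2\le h-\delta-2s\delta\le6s\sum_i\nu_i+2\sum_j\mu_j.$$

Multiply by $\delta$, and use $6s\delta\le4$ and (20). We obtain $\|x-Tx\|\ge h\delta/(16w)=1/(256ws^2)$.

For part 2, suppose that $\|x-Tx\|\le1/8$. Some $j>s$ then satisfies $\xi_j(Tx)\le\delta+1/(8\sqrt s)\le h/2$. Lemma 6 gives $dist(Tx,C_1)\ge1/(8s)$.

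Let $y_l=(P_{C_2}P_{C_1})^lx$. For $l\ge1$ we have $y_l\in C_2$, so

$$dist(y_{l+1},C_1)\le\|y_{l+1}-P_{C_1}y_l\|\le dist(y_l,C_1).$$

Thus $dist(y_l,C_1)\ge1/(8s)$ for $1\le l\le b$. By the projection inequality,

$$\|y_{l-1}-x^\circ\|^2-\|y_l-x^\circ\|^2\ge\|y_l-P_{C_1}y_{l-1}\|^2\ge\frac1{64s^2}\qquad(1\le l\le b).$$

Summing and using (19) completes the proof. $\square$

**Proof of Theorem 3.** A guarantee that holds for every instance also holds on average over the random instances above.

For part 1, first take the parity labelling and $s=K+1$. If $d\ge2$, use $T=(P_{C_2}P_{C_1})^{\lfloor d/2\rfloor}$. If $d=1$, use $T=(P_{C_1}+P_{C_2})/2$. Since $\varepsilon<1/16$, Lemmas 5(a) and 7 give $\varepsilon\ge d/(3072s^2)$ in both cases. Hence $s\ge\sqrt{d/\varepsilon}/56\ge2$, and so

$$112K\ge\sqrt{d/\varepsilon}. \tag{21}$$

Next, take the mean of $w=\lfloor m/d\rfloor$ products of $d$ projections each. Among the $wd$ labels, choose two disjoint sets of size $q=\lfloor wd/2\rfloor\ge m/6$, and label the constraints randomly as in Lemma 5(b). Let $s=\lfloor(1024w\varepsilon)^{-1/2}\rfloor$. Then $s\ge1$ and $s\ge\sqrt{d/(m\varepsilon)}/64$.

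If $16pK\le sq$, Lemmas 5(b) and 7 give an expected residual of at least $1/(512ws^2)\ge2\varepsilon$, which is a contradiction. Therefore $16pK>sq$, and

$$6144K\ge\frac{\sqrt m}p\sqrt{d/\varepsilon}. \tag{22}$$

Adding (21) and (22) proves part 1.

For part 2, the reflection $2P_C-I=I-\nabla\,dist(\cdot,C)^2$ is a step with $\gamma=2$, and evaluating it is equivalent to evaluating $P_C$. Take the parity labelling, $s=K+1$ and $T=(2P_{C_2}-I)(2P_{C_1}-I)$. Then

$$\|x-Tx\|=2\|P_{C_1}x-P_{C_2}(2P_{C_1}x-x)\|\ge2\,dist(P_{C_1}x,C_2).$$

Apply Lemma 5(a) to the method that uses one more round and outputs $P_{C_1}\hat x$. By Lemma 6, $\|\hat x-T\hat x\|\ge1/(4s)$ with probability at least $1/2$. $\square$

## 5. Applications

### 5.1. Bilevel optimization with the SP scheme

For $1\le l\le s$, let $F_l=f_l+g_l$. We make the following assumptions.

* Each $f_l$ is convex with an $L_l$-Lipschitz gradient, and each $g_l$ is proper, lower-semicontinuous and convex.
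* $T$ is given by (3), with $T_l=prox_{c_lg_l}(I-c_l\nabla f_l)$ and $0<c_l<2/L_l$.
* $\omega$ is $\sigma_\omega$-strongly convex with an $L_\omega$-Lipschitz gradient, and $S=I-\rho\nabla\omega$ with $0<\rho<2/(L_\omega+\sigma_\omega)$.

Then $S$ is a contraction [7].

**Corollary 1.** *Suppose that $Fix(T)\ne\emptyset$. Run the deterministic version of Algorithm 3, and let $N_n$ be the number of gradient and proximal evaluations used to compute $x_n$. Then $x_n$ converges strongly to the solution of (1), and $\|x_n-Tx_n\|=O(N_n^{-2})$.*

*If the $F_l$ have a common minimizer, the limit minimizes $\omega$ over $\bigcap_l\operatorname{argmin}F_l$, and*

$$F_l(z_{l,n})-\min F_l=o(N_n^{-2})\qquad(1\le l\le s),$$

*where $z_{l,n}$ is the output of $T_l$ in the evaluation of $Tx_n$.*

**Proof.** The equation $\bar x=P_{Fix(T)}S(\bar x)$ is the optimality condition of (1). So the first statement follows from Theorem 2 with $m=d=p=2s$.

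Each $T_l$ is $\chi_l$-averaged for some $\chi_l<1$. If there is a common minimizer, it follows that $Fix(T)=\bigcap_l\operatorname{argmin}F_l$ [24]. Let $z=T_ly$ and $\Pi=\langle y-z,y-\bar x\rangle$. Averagedness and the standard proximal gradient inequality give

$$\|y-z\|^2\le2\chi_l\Pi,\qquad c_l(F_l(z)-\min F_l)\le\Pi-\Big(1-\frac{c_lL_l}2\Big)\|y-z\|^2\le\Pi.$$

The first inequality implies

$$\|(1-\beta_l)y+\beta_lz-\bar x\|^2\le\|y-\bar x\|^2-2\beta_l(1-\chi_l)\Pi.$$

Summing over the factors of (3), we obtain

$$\sum_l\beta_l(1-\chi_l)c_l\big(F_l(z_{l,n})-\min F_l\big)\le\|x_n-Tx_n\|\,\|x_n-\bar x\|=o(N_n^{-2}).\qquad\square$$

Taking $s=2$ and $F_1=F_2$ gives the SP scheme of [13] with constant parameters. The corollary also allows different losses, for example lasso losses on different blocks of data. Its first statement needs no common minimizer.

### 5.2. Cycles of projections

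Let $C_1,\dots,C_m$ be nonempty closed convex sets, possibly with empty intersection, and let $T=P_{C_m}\cdots P_{C_1}$. The fixed points of $T$ generate the cycles studied in [14,17].

**Corollary 2.** *Let $m\ge2$, $dist(x_0,Fix(T))\le R$ and $0<\varepsilon\le2^{-14}R/(m\ln^4(2m))$. A randomized method finds $\hat x$ with $\mathbb E\|\hat x-T\hat x\|\le\varepsilon$ using $O(m\sqrt{R/\varepsilon})$ projections, arranged in $O(\sqrt{mR/\varepsilon})$ rounds. The constants are absolute. In $\ell^2$, neither worst-case order can be improved, even separately.*

**Proof.** Apply Theorem 1 with $\gamma=1$, $d=m$ and $p=\lceil\sqrt m\,\rceil$. For $d=m$, both hard instances in part 1 of Theorem 3 are products of at most $m$ projections, and they can be padded with $P_H=I$. Taking $p=1$ there gives the lower bound on projections. The lower bound on rounds holds for every $p$. $\square$

## 6. Conclusions

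We have shown that fixed points of schemes built from proximal steps and gradient steps of size below $2/L$ can be computed at a quadratic rate when the steps are evaluated separately. Neither an objective function nor a common fixed point is needed, and the rate is compatible with strong convergence to the viscosity solution. For $m\ge2$, $H=\ell^2$ and $\varepsilon\le2^{-14}R/(m\ln^4(2m))$, the optimal number of rounds for randomized methods is of order $(1+\sqrt m/p)\sqrt{dR/\varepsilon}$.

These results concern a fixed scheme and a new algorithm. They give no rate for the algorithm of [13] itself, and we have not tested the method numerically. We leave open the exact complexity at lower accuracy, and the best dependence on $m$ for deterministic methods that evaluate one step at a time.
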